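# Counting the local minima of the minimax circle problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the local minima of the problem of locating a circle so that its largest distance to $n$ points in the plane is as small as possible. For equal weights and variable radius, the worst-case number of local minima whose covering annulus has ratio of radii at most $K$ is $\Theta(n\min\{n,\log 2K\})$. For point sets of polynomial spread there are therefore only $O(n\log n)$ local minima in all. Unequal weights change this: for any fixed $W>1$, weights in $[1,W]$ allow $\Omega(n^2)$ local minima on sets of polynomial spread, whether the radius is fixed or variable.

## 1 Introduction

Brimberg, Juel and Schöbel [3] study four versions of the minimax circle problem. The radius is fixed (F) or variable (V), and the distances are unweighted (U) or weighted (W). They remark that the objective may have several local minima, and they call for global optimization in the weighted versions. We ask how many local minima there can be, and what makes the number large.

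Problem VU asks for a covering annulus of minimum width, and is used to measure the roundness of machined parts. Rivlin [9] and Drezner et al. [5] showed that an optimal annulus of finite radius has two points on each boundary circle. Agarwal and Sharir [1] solve the problem in $O(n^{3/2+\epsilon})$ expected time. Problem FU can be solved in $O(n\log n)$ time; see de Berg et al. [2] and Duncan et al. [6].

The closest earlier work concerns the local minima of Problem VU. García-López et al. [7] characterized them by the alternation of inner and outer points around the center. They also showed that each angular order of the points admits at most one. The overlay of the nearest and farthest Voronoi diagrams gives an upper bound of $O(n^2)$, and Devillers and Ramos [4] showed that the number can indeed be quadratic. They also gave a partial explanation of why almost round sets rarely have more than one. We know of no earlier subquadratic worst-case bound for thin annuli, or for point sets of polynomial spread.

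Our main result determines the worst case in terms of the ratio of the outer radius to the inner radius.

* For $n\ge4$ and $K>1$, the largest number of local minima of ratio at most $K$ in Problem VU, over sets of at most $n$ points, is $\Theta(n\min\{n,\log 2K\})$ (Properties 5 and 6).

The upper bound needs no assumption on the position of the points. It gives $O(n)$ local minima whose error is at most a fixed fraction (less than one) of the radius, which is the situation in roundness testing. A quadratic number requires ratios exponential in $n$. We also prove the following.

* For spread at most $\Delta$, Problem VU has $O(n\min\{n,\log2\Delta\})$ local minima in all. This is tight for $\Delta\ge n^3$ (Corollary 1).
* For any fixed $W>1$, Problems FW and VW can have $\Omega(n^2)$ local minima with weights in $[1,W]$ and spread $O(n^5)$ (Properties 2 and 7). With equal weights, this spread allows only $O(n)$ and $O(n\log n)$, respectively.

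To prove the main upper bound we count pairs of points that lie on a common radius of a covering annulus, one on each boundary circle. These are curved analogues of the double-normal pairs studied by Pach and Swanepoel [8]. Our first step in counting them, the removal of the extreme pairs at each point, is a device of Perles that is also used in [8].

## 2 Notation

There are $n\ge3$ distinct fixed points, and $|pq|$ denotes Euclidean distance. The diameter of the set is $D$, and its *spread* is $D$ divided by the smallest distance between two fixed points. A fixed point $p$ has weight $w(p)>0$, and $v(p)=1/w(p)$. The circle with center $X$ and finite radius $r$ has objective value
$$g(X,r)=\max_p\, w(p)\,\bigl|\,|Xp|-r\,\bigr| .$$
Problems FU and FW minimize over $X$ with $r=r_0$ given. Problems VU and VW minimize over $(X,r)$. In FU and VU all weights equal one. Local minima are not required to be strict.

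Let $\rho(X)$ and $R(X)$ be the distances from $X$ to the nearest and farthest fixed points. With unit weights, $g=\max\{R-r,\ r-\rho\}$. When $X$ is understood, $u_p$ is the unit vector from $X$ towards $p$. We write $e(\omega)=(\cos\omega,\sin\omega)$, and call $\omega$ the direction of any positive multiple of $e(\omega)$.

The nearest and farthest Voronoi diagrams have convex cells and $O(n)$ vertices and edges. We use two consequences of the triangle inequality.

(N) If $p$ is nearest to $X$, it is the unique nearest point for all other points of the segment $[X,p]$.

(F) If $q$ is farthest from $X$, it is the unique farthest point for all other points of the ray from $X$ directed away from $q$.

The fixed points, the vertices of the two diagrams, and the center of the smallest enclosing circle are called *exceptional*. There are $O(n)$ of them. Every other point is *ordinary*. An ordinary point has at most two nearest and at most two farthest points, and satisfies $0<\rho<R$.

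## 3 Circle of fixed radius

### 3.1 Unweighted case

We include the following bound for comparison. In view of the algorithms in [2, 6], we claim no novelty for it.

**Property 1**
For every $r_0$, Problem FU has $O(n)$ local minima.

**Proof:**
Let $S$ be a finite set of ordinary local minima. An ordinary point is neither a local minimum of $R$ nor a local maximum of $\rho$. Hence $R+\rho=2r_0$ on $S$.

Each $X\in S$ has at least three nearest and farthest points in total, by the argument of [3, Property 3]. Indeed, suppose there are only a nearest point $p$ and a farthest point $q$. If $u_q\ne u_p$, then $g$ decreases along $u_q-u_p$. Otherwise it decreases along the circle through $X$ centered at the midpoint of $[p,q]$.

From each $X\in S$ draw a segment to each nearest point, and a ray directed away from each farthest point. Suppose that a segment $[X_1,p]$ meets, at $Z$, the ray of some $X_2\ne X_1$ directed away from $q$. Then
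$$R(X_1)\ge|X_1q|\ge R(X_2)+|X_2Z|-|X_1Z|,\qquad \rho(X_2)\le|X_2p|\le\rho(X_1)+|X_2Z|-|X_1Z| .$$
Since $R+\rho$ is constant on $S$, equality holds throughout. Thus both centers lie on $[q,p]$, with $q$ farthest and $p$ nearest. Between them $g$ is strictly monotone, so one of them is not a local minimum, a contradiction.

If a ray of $X$ contains its own segment $[X,p]$, it follows that no other center is joined to $p$. This happens for at most $n$ centers, which we discard. By (N) and (F), the rest of the drawing has no crossings. Join the rays belonging to each $q$ at a new vertex far away in the farthest cell of $q$. We obtain a planar bipartite graph in which the remaining centers have degree at least three and the other side has at most $2n$ vertices. By Euler's formula, at most $4n$ centers remain. $\diamond$

### 3.2 Weighted case

**Property 2**
Let $W>1$. For all sufficiently large $m$ there are $n=2m+1$ fixed points of spread $O(n^5)$, weights in $[1,W]$, and a radius $r_0$ such that Problem FW has at least $m(m-1)$ local minima.

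**Proof:**
Fix $\kappa\in(1/W,1)$, and put $\alpha=\kappa/(1+\kappa)$ and $h=m^{-5}$. Implied constants may depend on $\kappa$. For $1\le j\le m+1$ and $1\le k\le m$, let $a_j=1+jh$, $t_j=a_j-\alpha$ and $b_k=kh$. Define
$$p_j=(-a_j,0),\quad v(p_j)=\alpha/t_j,\qquad q_k=\bigl(-(1-\alpha/2)b_k^2,\ b_k\bigr),\quad v(q_k)=1-b_k^2/2 .$$
The values $v(p_j)$ are less than $\kappa$ and tend to $\kappa$, so the weights lie in $[1,W]$ for large $m$. The spread is $O(1/h)$. Expanding the square root gives
$$|p_jq_k|-t_j\bigl(v(p_j)+v(q_k)\bigr)=\frac{b_k^2(a_j-1)^2}{2a_j}+O(b_k^4)=O(h^3/m).\tag{1}$$
Set
$$s_0=(1-\kappa)h/4,\qquad r_0=\alpha+s_0,\qquad \eta=s_0h^2/50 .$$

Fix $j\le m$ and $k<m$, and put $t=t_j-\eta$. Let $S_{jk}$ be the narrow closed sector with apex $p_j$ and radius $h$, bounded by the rays directed away from $q_k$ and $q_{k+1}$. The $m(m-1)$ sectors have disjoint interiors. We prove two statements.

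(i) *If $X$ is on the boundary of $S_{jk}$, then $g(X,r)>t$ for every $r$.*

For any two fixed points $p,q$ and any $r$,
$$g(X,r)\ge\frac{|Xq|-|Xp|}{v(p)+v(q)} .$$
On the straight sides, apply this to $p_j$ and to $q_k$ or $q_{k+1}$. By (1), $g\ge t_j-O(h^3/m)>t$. Every point of the arc is within $O(mh^2)$ of $p_{j+1}$. There we use $p_{j+1}$ and $q_k$, and obtain $g\ge t_j+h-O(mh^2)>t$.

(ii) *Some $X\in S_{jk}$ has $g(X,r_0)\le t$.*

Take $X$ on the axis of the sector, at distance $s=r_0-t\,v(p_j)=s_0+\eta\,v(p_j)$ from $p_j$. All the $p_i$ are inside the circle $(X,r_0)$ and all the $q_l$ are outside. The weighted distance of $p_j$ is exactly $t$. For $i\neq j$,
$$r_0-t\,v(p_i)=s_0+\bigl((i-j)h+\eta\bigr)v(p_i)\le s_0+\eta+\kappa|i-j|h\le|i-j|h-s\le|Xp_i| .$$

Seen from $p_j$, consecutive points $q_l$ are separated by angles $(1+o(1))h$. Hence the angle $\psi$ between $p_j-X$ and $q_l-p_j$ is at least $h/3$ for every $l$. With $\ell=|p_jq_l|$, the law of cosines and (1) give
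$$|Xq_l|\le \ell+s-\frac{\ell s(1-\cos\psi)}{\ell+s}\le r_0+t\,v(q_l)+2\eta+O(h^3/m)-\frac{s_0h^2}{20}.$$
For large $m$ this is at most $r_0+t\,v(q_l)$, which proves (ii).

By (i) and (ii), the minimum of $g(\cdot,r_0)$ over each sector is attained in its interior. $\diamond$

## 4 Circle of variable radius

### 4.1 Unweighted case

Put $F=R-\rho$. For given $X$ the best radius is $(R+\rho)/2$, with value $F/2$. Thus the local minima of Problem VU correspond to those of $F$. The *ratio* of a local minimum is
$$\frac{R}{\rho}=\frac{r+g}{r-g}.$$

Call $X$ *alternating* if it has nearest points $p,p'$ and farthest points $q,q'$ such that $u_p,u_q,u_{p'},u_{q'}$ are distinct and occur in this cyclic order. The next property is due to García-López et al. [7]. We prove it in the form we need.

**Property 3**
An alternating point is a strict local minimum of $F$. Every ordinary local minimum of $F$ is alternating.

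**Proof:**
At an alternating point the chords $[u_p,u_{p'}]$ and $[u_q,u_{q'}]$ cross. The derivative of $F$ along a unit vector $z$ is at least
$$\max\{z\cdot u_p,\ z\cdot u_{p'}\}-\min\{z\cdot u_q,\ z\cdot u_{q'}\}.$$
This is positive, since $z$ cannot be perpendicular to both chords.

Now let $X$ be ordinary and not alternating. Some secant of the unit circle contains the vectors $u_q$ of the farthest points and has the vectors $u_p$ of the nearest points weakly on one side. So there are a unit vector $z$ and $c\in(-1,1)$ with $z\cdot u_p\le c=z\cdot u_q$ for all these points. For small $s>0$,
$$F(X+sz)\le|R\,u_q-sz|-|\rho\,u_q-sz|<R-\rho . \qquad\diamond$$

An ordered pair $(p,q)$ of distinct fixed points is *radial* if there is a point $Z\ne p$ such that $p\in[Z,q]$, $p$ is nearest to $Z$, and $q$ is farthest from $Z$. We call $Z$ a *center* of the pair. The *direction* of the pair is the direction $\omega$ of $p-q$, so that $Z=p+\rho(Z)e(\omega)$.

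The following property is the key step.

**Property 4**
Consider a family of radial pairs whose directions lie in an interval of length $\pi/4$. Suppose each has a center $Z$ with $\sigma\le\rho(Z)\le\tau$, where either $\tau=3\sigma/2$ or $\sigma=2D$. Then the family has at most $102n$ members.

**Proof:**
For a pair $(p,q)$ of direction $\omega$ in the family, (N) and (F) show that
$$p\text{ is nearest to }p+\sigma e(\omega),\qquad q\text{ is farthest from }p+\tau e(\omega).\tag{2}$$
In particular, pairs with the same first point have different directions. For each $p$, mark the pairs $(p,\cdot)$ of smallest and largest direction. At most $2n$ pairs are marked. We show that each $q$ is the second point of at most $100$ unmarked pairs.

Let $(p,q)$ and $(p',q)$ be distinct unmarked pairs, with directions $\omega\le\omega'$. The family contains a pair $(p,q_1)$ of direction $\omega_1>\omega$ and a pair $(p',q_2)$ of direction $\omega_2<\omega'$. Write
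$$p'-p=|p'q|\,e(\omega')-|pq|\,e(\omega)=d\,e(\chi),\qquad d>0,\quad \omega'\le\chi\le\omega+\pi .$$

*Step 1: two inequalities from the farthest points.*

Let $Y=p+\tau e(\omega_1)$ and $X'=p'+\tau e(\omega')$. By (2), $q_1$ is farthest from $Y$ and $q$ is farthest from $X'$. The vector $Y-q=|pq|e(\omega)+\tau e(\omega_1)$ has a direction $\nu\in(\omega,\omega_1)$, and its length satisfies $\tau<|Yq|\le|Yq_1|$. Hence the point $q^*=Y-|Yq|\,e(\omega_1)$ lies on $[p,q_1]$.

The disk with center $X'$ and radius $|X'q|$ contains $p$ and $q_1$, so it contains $q^*$. Together with $|Yq^*|=|Yq|$, this gives $(X'-Y)\cdot(q-q^*)\le0$. Put $\mu=(\nu+\omega_1)/2$. Then $q-q^*$ is a positive multiple of $e(\mu+\pi/2)$, and so
$$(X'-Y)\cdot e(\mu+\pi/2)\le0 .$$
Writing $X'-Y=(X'-q)-(Y-q)$, we get
$$|X'q|\sin(\omega'-\mu)\le|Yq|\sin(\nu-\mu)<0,$$
so $\omega'<\mu$. Writing instead $X'-Y=d\,e(\chi)+\tau e(\omega')-\tau e(\omega_1)$, we get
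$$d\sin(\chi-\mu)\le\tau\bigl(\sin(\omega_1-\mu)+\sin(\mu-\omega')\bigr).$$
In summary,
$$\omega'<\mu<\omega_1,\qquad \mu-\omega\ge\tfrac12(\omega_1-\omega),\qquad d\sin(\chi-\mu)\le\tau(\omega_1-\omega').\tag{3}$$
Reflect the plane and exchange $p$ with $p'$. The same argument, applied to $(p',q_2)$, gives $\mu'$ with
$$\omega_2<\mu'<\omega,\qquad \omega'-\mu'\ge\tfrac12(\omega'-\omega_2),\qquad d\sin(\chi-\mu')\le\tau(\omega-\omega_2).\tag{4}$$

*Step 2: $d\le3\tau$.*

Suppose $\chi\ge\omega+\pi/2$, and put $a=\mu-\omega\le\pi/4$. Then $\chi-\mu\in[\pi/2-a,\ \pi-a]$, so
$$\sin(\chi-\mu)\ge\sin a\ge(\omega_1-\omega)/3 .$$
Now (3) gives $d\le3\tau$.

Otherwise put $a=\omega'-\mu'\le\pi/4$. Then $\chi-\mu'\in[a,\ \pi/2+a]$, so $\sin(\chi-\mu')\ge\sin a\ge(\omega'-\omega_2)/3$. Now (4) gives $d\le3\tau$.

*Step 3: $d>\sigma$.*

Suppose $d\le\sigma$, and let $\gamma=\arcsin(d/2\sigma)\in(0,\pi/6]$. By (2), $p'$ is at distance at least $\sigma$ from $p+\sigma e(\omega_1)$, and $p$ is at distance at least $\sigma$ from $p'+\sigma e(\omega_2)$. Equivalently,
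$$\cos(\chi-\omega_1)\le\sin\gamma,\qquad \cos(\chi-\omega_2)\ge-\sin\gamma .$$
Since $\chi-\omega_1\ge-\pi/4$ and $\chi-\omega_2\le5\pi/4$, it follows that
$$\pi/2-\gamma\le\chi-\omega_1<\chi-\omega_2\le\pi/2+\gamma .$$
Thus $\omega_1-\omega_2\le2\gamma$, and for every $\xi\in[\omega_2,\omega_1]$,
$$d\sin(\chi-\xi)\ge d\cos\gamma=\sigma\sin2\gamma>\tfrac32\sigma\gamma.\tag{5}$$

If $\tau=3\sigma/2$, add the last inequalities of (3) and (4), and apply (5) to $\mu$ and $\mu'$. This yields the contradiction
$$3\sigma\gamma<\tau(\omega_1-\omega_2)\le3\sigma\gamma .$$
If $\sigma=2D$, then
$$d\sin(\chi-\omega)=|p'q|\sin(\omega'-\omega)\le2D\gamma=\sigma\gamma,$$
which contradicts (5).

*Step 4: counting.*

If $\sigma=2D$, then $d>\sigma$ is impossible, so $q$ has at most one unmarked pair. If $\tau=3\sigma/2$, the first points of the unmarked pairs at $q$ have mutual distances in $(\sigma,9\sigma/2]$. The disks of radius $\sigma/2$ about them are disjoint and lie in a disk of radius $5\sigma$. Hence there are at most $100$. $\diamond$

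**Property 5**
For every $K>1$, Problem VU has $O(n\min\{n,\log2K\})$ local minima of ratio at most $K$. The implied constant is absolute.

**Proof:**
It suffices to bound any finite set of ordinary local minima of ratio at most $K$. Since $R\ge D/2$ everywhere, they satisfy $\rho\ge\sigma_0=D/(2K)$. By Property 3, each is strict and lies in the relative interior of an edge of the nearest Voronoi diagram. Along an edge $\rho$ is convex, so the part of the edge with $\rho\ge\sigma_0$ consists of at most two intervals. There are $O(n)$ such intervals in all.

Take two consecutive minima in one interval, and let $p,p'$ be the points defining the edge. The maximum of $F$ between the two minima is attained at a point $Z$ strictly between them. Let $q$ be farthest from $Z$.

Along the edge, the function $|Xq|-|Xp|$ is at most $F$, with equality at $Z$. Its derivative therefore vanishes at $Z$. This says that $u_q$ and $u_p$ have the same component along the edge. The only unit vectors with that component are $u_p$ and its mirror image $u_{p'}$. As $F(Z)>0$, one of $(p,q)$ and $(p',q)$ is a radial pair with center $Z$, and $\rho(Z)\ge\sigma_0$.

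The pair determines $Z$. Indeed, if the pair is $(p,q)$, then $Z$ is the point at which the ray from $p$ directed away from $q$ leaves the convex Voronoi cell of $p$. So the number of minima is at most $O(n)$ plus the number of radial pairs having a center with $\rho\ge\sigma_0$.

There are fewer than $n^2$ radial pairs. Also, $[\sigma_0,\infty)$ is covered by $[2D,\infty)$ and $O(\log2K)$ intervals of the form $[\sigma,3\sigma/2]$. Divide the directions into eight intervals of length $\pi/4$, and apply Property 4 to each combination of intervals. $\diamond$

The bound is tight for all $K$. The construction repeats a block which, like the example of [4], has quadratically many local minima. What we need in addition is control of their ratios.

**Property 6**
For every $n\ge4$ and $K>1$, there is a set of at most $n$ points for which Problem VU has $\Omega(n\min\{n,\log2K\})$ strict local minima of ratio at most $K$.

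**Proof:**
Let $N\ge1$ and $\epsilon=(1-\cos(\pi/N))/20$. A *block* is a set of points, each within $\epsilon$ of $O=(0,0)$ or $O'=(-1,0)$, with both cases occurring. We count only those alternating points of a block that are within $\epsilon$ of the positive $x$-axis.

(i) *Repeating a block.*

Inscribe a regular $2N$-gon in the circle with diameter $[O',O]$, with $O$ as a vertex. Let $X=(x,0)$ with $x>0$, and let $V$ be a vertex at central angle $a$ from $O$. Then
$$|XV|^2=x^2+(x+\tfrac12)(1-\cos a)=(x+1)^2-(x+\tfrac12)(1+\cos a).$$
For $V\ne O,O'$ it follows that $x+5\epsilon\le|XV|\le x+1-5\epsilon$.

Rotate the block about the center of the circle through the angles $i\pi/N$, $0\le i<N$. By the last inequality, each counted point of each copy keeps its nearest and farthest points in the union of the copies. By Property 3, it is a strict local minimum for the union, with the same ratio.

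(ii) *A block of $2L+2$ points with $L^2$ alternating points.*

For $0\le i,k\le L$, put
$$y_i=\epsilon\,5^{\,i-2L-2},\quad p_i=(0,y_i),\qquad \omega_k=\epsilon\,5^{\,k-L},\quad q_k=-e(\omega_k).$$
For $0\le i,k<L$, let $X$ be the point with ordinate $3y_i$ on the ray from $O$ of direction $3\omega_k$. Its abscissa $x=3y_i/\tan3\omega_k$ satisfies
$$\tfrac12\,5^{-2L-1}\le x\le5^{-3}.$$
The numbers $3y_i$ and $3\omega_k$ are the midpoints of $[y_i,y_{i+1}]$ and $[\omega_k,\omega_{k+1}]$. Hence $p_i,p_{i+1}$ are nearest to $X$, and $q_k,q_{k+1}$ are farthest. The ratio is less than $2/x<5^{2L+2}$.

The vectors $X-p_{i+1}$ and $X-p_i$ have directions $-\theta$ and $\theta$, where $\tan\theta=\frac23\tan3\omega_k$. By convexity of the tangent, $2\omega_k\le\theta<3\omega_k$. Since $|OX|<1$, the direction of
$$X-q_k=|OX|\,e(3\omega_k)+e(\omega_k)$$
lies in $(\omega_k,2\omega_k)$. The direction of $X-q_{k+1}$ lies in $(3\omega_k,5\omega_k)$. Thus $X$ is alternating.

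(iii) *Choice of parameters.*

For $K\ge5^4$, take
$$L=\min\{\lfloor n/2\rfloor,\ \lfloor\tfrac12\log_5K\rfloor\}-1,\qquad N=\lfloor n/(2L+2)\rfloor .$$
This gives $NL^2\ge nL/8$ local minima of ratio at most $K$.

For $K<5^4$, let $x=1/(K-1)$ and use a block of four points. Two are at distance $x$ and two at distance $x+1$ from $(x,0)$, in alternating directions sufficiently close to that of the negative $x$-axis. Taking $N=\lfloor n/4\rfloor$ gives $N$ local minima of ratio $K$. $\diamond$

**Corollary 1**
For fixed points of spread at most $\Delta$, Problem VU has $O(n\min\{n,\log2\Delta\})$ local minima in all. For large $n$ and any $\Delta\ge n^3$, this order is attained by a set of at most $n$ points.

**Proof:**
An ordinary local minimum has two nearest points, so $\rho\ge D/(2\Delta)$. Since $R\le\rho+D$, its ratio is at most $1+2\Delta$, and Property 5 applies.

The set built in parts (i) and (ii) above has diameter at most $2$ and smallest distance at least $y_0$. Its spread is therefore $O(n^2\,25^L)$. For $\Delta\ge n^3$ we can choose $L$ of order $\min\{n,\log\Delta\}$. $\diamond$

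In [3], Problem FU is viewed as a bridge from point location ($r_0=0$) to line location ($r_0\to\infty$). Our bounds limit how often the optimal value can dip along this bridge.

**Corollary 2**
Let $g^*(r_0)$ be the optimal value of Problem FU, for fixed points of spread at most $\Delta$. Then $g^*$ has $O(n\log2\Delta)$ local minima on $(0,\infty)$. For any fixed $c<1$, only $O(n)$ of them satisfy $g^*(r_0)\le c\,r_0$, whatever the spread.

**Proof:**
If $r_0$ is a local minimum of $g^*$ and $X$ is an optimal center for $r_0$, then $(X,r_0)$ is a local minimum of Problem VU. Apply Corollary 1, and Property 5 with $K=(1+c)/(1-c)$. $\diamond$

### 4.2 Weighted case

Corollary 1 does not extend to weighted distances, even when the weights are confined to an arbitrarily short fixed interval.

**Property 7**
Let $W>1$. For all sufficiently large $m$ there are $n=2m+1$ fixed points of spread $O(n^5)$ and weights in $[1,W]$ such that Problem VW has at least $m(m-1)$ local minima.

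**Proof:**
Use the instance of Property 2, and minimize $g(X,r)$ over $X\in S_{jk}$ and $r\ge0$. The minimum exists, and by statement (ii) of that proof it is at most $t$. Statement (i) holds for every radius, so the minimizing center is interior to the sector. The minimizing radius is positive, because $g(X,0)\ge|Xq_k|>t$. Hence each sector contains the center of a local minimum. $\diamond$

The circles in this example are far from a close fit, since their errors are comparable to their radii. We have not determined whether the linear bound for closely fitting circles, given by Property 5, also holds with weights.

## References

[1] P.K. Agarwal, M. Sharir, Efficient randomized algorithms for some geometric optimization problems, *Discrete and Computational Geometry*, vol. 16, pp. 317-337, 1996.

[2] M. de Berg, P. Bose, D. Bremner, S. Ramaswami, G. Wilfong, Computing constrained minimum-width annuli of point sets, *Computer-Aided Design*, vol. 30, pp. 267-275, 1998.

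[3] J. Brimberg, H. Juel, A. Schöbel, *Locating a circle on the plane using the minimax criterion*, IMM Technical Report No. 1-2006.

[4] O. Devillers, P.A. Ramos, Computing roundness is easy if the set is almost round, *International Journal of Computational Geometry and Applications*, vol. 12, pp. 229-248, 2002.

[5] Z. Drezner, G. Steiner, G.O. Wesolowsky, On the circle closest to a set of points, *Computers and Operations Research*, vol. 29, pp. 637-650, 2002.

[6] C.A. Duncan, M.T. Goodrich, E.A. Ramos, Efficient approximation and optimization algorithms for computational metrology, *Proceedings of the 8th ACM-SIAM Symposium on Discrete Algorithms*, pp. 121-130, 1997.

[7] J. García-López, P.A. Ramos, J. Snoeyink, Fitting a set of points by a circle, *Discrete and Computational Geometry*, vol. 20, pp. 389-402, 1998.

[8] J. Pach, K.J. Swanepoel, Double-normal pairs in the plane and on the sphere, arXiv:1404.2624, 2014.

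[9] T.J. Rivlin, Approximation by circles, *Computing*, vol. 21, pp. 93-104, 1979.
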